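\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\const}{\mathrm{const}}

\title{\bf Exponential lower bound for the number of high-index saddle points of the logarithmic Thomson problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound from below the number of saddle points of a prescribed Morse index for the logarithmic energy of $N$ identical particles on the two-sphere. There are absolute constants $c_0,\varepsilon>0$ such that, for all large $N$ and every integer $k$ between $N^{1-\varepsilon}$ and $N-N^{1-\varepsilon}$, this energy has at least $\exp(c_0\min\{k,N-k\})$ saddle points of index exactly $k$. They lie in different connected components of the stationary set, even modulo rotations, reflections and permutations. Since no index exceeds $N-3$, the bound covers all but a vanishing fraction of the layers of the solution landscape. The saddle points are built from nested rings of particles by a minimax reduction that is uniform in the depth of the nesting.

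\medskip
\noindent{\bf Keywords } Saddle point, Morse index, Solution landscape, Thomson problem, Logarithmic energy

\noindent{\bf MR Subject Classification } 31C20, 58E05, 37N30, 76B47
\end{abstract}

\section{Introduction}
A solution landscape arranges the stationary points of an energy in layers according to their Morse indices and records their connections \cite{YinPRL}. The $k$-th layer is searched by the index-$k$ saddle dynamics \cite{YinSISC}, and a basic application of the constrained version of this dynamics is the Thomson problem of repelling particles on the sphere \cite{CHiSD}. We consider its logarithmic form
\begin{equation}\label{energy}
E(x_1,\dots,x_N)=-\sum_{i<j}\log|x_i-x_j|,\qquad x_i\in S^2,
\end{equation}
which is the energy in Smale's seventh problem \cite{Smale} and the Hamiltonian of identical point vortices on the sphere.

Individual searches have been analyzed in detail. Zhang, Zhang and Zheng \cite{ZZZ} proved error estimates for the semi-implicit scheme of the sphere-constrained dynamics, and Du and Shi \cite{DuShi} studied the convergence of discrete constrained dynamics. Su et al.\ \cite{iHiSD} showed that a modified dynamics connects all stationary points of a Morse--Smale energy with compact sublevel sets. The cost of a complete landscape also depends on how many points each layer contains, and much less is known about this.

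For the Coulomb energy and related energies on the sphere, computations have long indicated that the numbers of minima and transition states grow exponentially in $N$ \cite{EH,Mehta,AW}. Nerattini, Brauchart and Kiessling \cite{NBK} noted that such growth would exclude a polynomial-time solution of Smale's problem by enumerating critical points. Rigorous results for (\ref{energy}) include the classification for $N\le6$ \cite{Arm} and families of symmetric rings \cite{LMR}. Critical measures on concentric circles in a planar continuum limit are studied in \cite{GH}. Morse inequalities, as used for planar vortices in \cite{Rob}, count labelled configurations and give little after division by $N!$. Exponential counts by index are known for random energies \cite{AB}, but we know of no published exponential lower bound for (\ref{energy}).

We prove that, for large $N$ and every integer $k\in[N^{1-\varepsilon},N-N^{1-\varepsilon}]$, the energy (\ref{energy}) has at least
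$$\exp\big(c_0\min\{k,N-k\}\big)$$
geometrically different saddle points of index $k$ (Theorem \ref{main}). In particular, the total number of stationary points grows at least exponentially. A method that returns one point per search thus needs exponentially many searches to complete even the layer $k=\lfloor\alpha N\rfloor$, for any fixed $0<\alpha<1$. The theorem does not cover local minima or the Coulomb kernel.

The construction starts from Newton's theorem: a ring of particles inside an empty annulus of suitable area exerts no net field on its surroundings. Such rings can therefore be nested inside a uniform distribution of particles. We cannot prescribe where they settle, but we can prescribe the tree that describes their nesting. To obtain $e^{cN}$ trees, the rings must use a summable fraction of the particles along the levels, so the annuli must be thin. The unstable directions of a thin ring involve the surrounding particles, over which we want to minimize. We resolve this conflict by filling the surroundings with small double rings, whose translations screen the thin rings and make a single dual functional uniformly concave. The classical ingredients are Havelock's spectrum of a ring \cite{Hav}, the packing argument of Lieb and Lebowitz \cite{LL}, the smearing and splitting of Coulomb energies \cite{Ser}, and saddle point reduction \cite{Amann}.

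Section 2 formulates the problem and describes the configurations. Section 3 contains the auxiliary estimates that lead to the concave functional. Section 4 constructs the saddle points, computes their indices and counts them. Open questions are collected in the last section.

\section{Problem formulation and nested rings}
We rescale the sphere to $\Sp$ of radius $\sqrt N/2$, which changes $E$ by a constant. The Morse index of a stationary point is the number of negative eigenvalues of the Riemannian Hessian. Let $\mathcal N(N,k)$ be the number of connected components of the stationary set, modulo $O(3)$ and permutations, all of whose points have index $k$. The stationary set is semialgebraic, so $E$ is locally constant on it.

Let $\sigma$ be the area divided by $\pi$, which we call mass. Then $\sigma(\Sp)=N$, and the cap $B(p,r)=\{x:|x-p|<r\}$ has mass $r^2$. The chart of scale $m$ at $p$ is the stereographic coordinate $z$ with $|z|^2=\rho^2/(m(1-\rho^2/N))$, where $\rho=|x-p|$. With $\lambda=m/N$, the kernel $g(x,x')=-\log|x-x'|$ reads
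\begin{equation}\label{chart}
g=-\log|z-z'|+\tfrac12\log(1+\lambda|z|^2)+\tfrac12\log(1+\lambda|z'|^2)+\const .
\end{equation}
This gives Newton's theorem: outside a cap centered at $p$, a radial probability measure on the cap has potential $g(\cdot,p)+\const$. It also gives the spherical analogue of a known planar index bound (cf.\ \cite{Rob}).

\begin{lem}\label{top}
For $N\ge3$, every stationary point has index at most $N-3$.
\end{lem}
\begin{proof}
Take a chart containing all particles. Since $\log|z_i-z_j|$ is pluriharmonic, the Hessian form $\mathfrak h$ satisfies
\begin{equation}\label{psh}
\mathfrak h(w)+\mathfrak h(iw)=2(N-1)\lambda\sum_j\frac{|w_j|^2}{(1+\lambda|z_j|^2)^2},\qquad w\in\mathbb C^N .
\end{equation}
If $\mathfrak h\le0$ on a real subspace $V$, then $V\cap iV=\{0\}$ and $\dim V\le N$. We apply this to the sum of the negative space and the three rotational zero modes.
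\end{proof}

We set $\|\phi\|_\Omega^2=\frac1{2\pi}\int_\Omega|\nabla\phi|^2$ and $H=H^1(\Sp)/\mathbb R$ with the norm $\|\cdot\|=\|\cdot\|_{\Sp}$. A signed measure $\nu$ of zero mass and finite energy is identified with its potential, so that $\langle\nu,\phi\rangle=\int\phi\,d\nu$ and $\|\nu\|^2=\iint g\,d\nu\,d\nu$. We put
$$\eta=10^{-5},\qquad R(n)=(\log\log n)^2,\qquad \ell(n)=n^{0.49}.$$
Two small absolute constants $\kappa$ and $\kappa'$ will be fixed in Lemma \ref{single}. A large absolute constant $n_0$ is chosen last, and $N\ge n_0$. All cells and containers below have mass at least $n_0^{0.97}$, so inequalities are needed only for large masses. The letter $Q$ stands for positive constants independent of $n_0$, $N$ and the configuration, and $m^{o(1)}$ for quantities bounded by $\exp(Q(\log m)^{2/3})$.

\subsection{Patterns}
We use the following form of the packing argument in \cite{LL}.

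\begin{lem}\label{cheese}
Let $b_0\le\sqrt N$ and $b_i\le b_{i-1}/12$. Then $B(p,b_0)$ contains disjoint caps of radii $b_1,b_2,\dots$ such that those of the first $i$ radii leave uncovered a mass $U_i\le(7/8)^ib_0^2$.
\end{lem}
\begin{proof}
At step $i$ we add a maximal family of caps of radius $b_i$. By induction, the uncovered points that are too close to the boundary or to an earlier cap to serve as centers have mass at most
$$2b_0b_i+3\sum_{1\le l<i}\frac{b_i}{b_l}U_{l-1}\le\frac12\Big(\frac78\Big)^{i-1}b_0^2 .$$
The other uncovered points lie in the doubles of the new caps. Hence $U_i\le\frac34U_{i-1}+\frac18(7/8)^{i-1}b_0^2$.
\end{proof}

For a mass $n$ we fix a \emph{standard packing} of $B(p,\sqrt n-\ell(n))$ by Lemma \ref{cheese}. It uses $\lceil8\log R\rceil$ \emph{large} masses starting from $\lfloor n^{1-\eta}\rfloor$, followed by $\lceil16\eta\log n\rceil$ \emph{small} masses starting from $\lfloor n^{1-2\eta}\rfloor$. Within each group, $m$ is followed by $\lfloor m/144\rfloor$. All masses exceed $n^{0.995}$, and the large ones exceed $n^{1-\eta}R^{-Q}$. The large caps cover a mass of at least $n-2n/R$, and all caps together cover at least $n-3n^{1-2\eta}$.

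A \emph{cell} of mass $n$ is a set of $n$ particles. It is divided into \emph{containers}, called its members, and the remaining \emph{free} particles. A member of mass $m$ has one of three types.
\begin{itemize}
\item A \emph{shell} is a ring of $K=\lfloor m/R(n)\rfloor$ particles around a cell of mass $m-K$.
\item A \emph{filler} is an outer ring of $K_1$ particles around an inner ring of $K_2=m-K_1$ particles, where $K_2$ is any integer in $[\kappa m,2\kappa m]$.
\item A \emph{capsule} is a cell of mass $\lfloor\kappa'm\rfloor$ surrounded by an inner ring of $K_2=\lceil\kappa m\rceil$ particles and an outer ring of the remaining $K_1$ particles.
\end{itemize}
The \emph{root} is the cell of all $N$ particles. Its members are any capsules and fillers whose masses lie in $[N^{0.99},N^{1-\eta}]$ and are the masses of disjoint caps in $B(p,\sqrt N-\ell(N))$. The members of every other cell have the masses of its standard packing. If $n\ge n_0$, the large ones are shells and the small ones are fillers. If $n<n_0$, all are fillers and the cell is a \emph{leaf}.

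The resulting tree, with its ring sizes and up to reordering of members, is a \emph{pattern}. A cell of mass $n$ has at least $n^{0.99}$ free particles and at most $n^{0.01}$ members, and the cells of its members have mass at least $n^{0.985}$. To a container $c$ we assign
\begin{equation}\label{iota}
\iota_c=K-3\ \text{ for a shell},\qquad \iota_c=K_1+K_2-8\ \text{ otherwise}.
\end{equation}

\subsection{Placements and displacements}
Let the container $c$ have center $p_c$, mass $m_c=b_c^2$ and a cell of mass $n_c=a_c^2$, with $n_c=0$ for a filler. A ring of $K$ particles that surrounds $n'$ particles has the reference circle $|x-p_c|^2=n'+K/2$. If $c$ is a member of a cell of mass $n$, we set
$$A_c=B(p_c,b_c)\setminus B(p_c,a_c),\qquad D_c^+=B(p_c,b_c-\ell(n)).$$
For the cell $P$ of $c$ we set
$$B_P=B(p_c,a_c),\qquad\Omega_P=B(p_c,a_c+\ell(n_c)),\qquad D_c=D_c^+\setminus\overline{\Omega_P}.$$
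For a filler $D_c=D_c^+$, and for the root $B_P=\Omega_P=\Sp$.

A \emph{placement} $y$ consists of the centers, a marked point on each reference circle, and the positions of the free particles. It is \emph{admissible} if the following hold in every cell $P$, with $n$ its mass and $\ell=\ell(n)$:
\begin{itemize}
\item[(i)] the caps $B(p_c,b_c-\ell/3)$ of the members are disjoint and lie in $B_P$;
\item[(ii)] the free particles lie outside these caps and, unless $P$ is the root, within distance $\sqrt n+\ell/3$ of the center of $B_P$.
\end{itemize}
Admissible placements form a nonempty compact set. All containers are small compared with $\Sp$, so increments of chordal and geodesic radii agree up to a factor close to one. Hence $D_c$ meets no $A_{c'}$ with $c'\ne c$ and no cap $B(x_i,1)$ around a free particle. In particular the $D_c$ are disjoint.

In the chart of scale $m_c$ at $p_c$, let $z_j^0=|z_j^0|e^{i\theta_j}$ be the regular $K$-gon on a reference circle that starts at the marked point. We put the particles of the ring at
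$$z_j=z_j^0e^{\beta_j+i\alpha_j},\qquad(\alpha_j,\beta_j)=\sum_{-K/2<k\le K/2}(\hat\alpha_k,\hat\beta_k)e^{ik\theta_j}\in\mathbb R^2 .$$
We require $\hat\alpha_0=0$ on every ring, and $\hat\beta_1=0$ on the outer ring of a shell or capsule. The displacements in $c$ are denoted by $\xi_c$, with the norm $|\xi_c|=\sum(1+|k|)(|\hat\alpha_k|+|\hat\beta_k|)$. They define a configuration $x(y,\xi)$.

A filler can be translated either through $p_c$ or through $\xi_c$. We keep this redundancy and penalize it weakly:
$$\cE(y,\xi)=E(x(y,\xi))+\sum_{\text{fillers }c}\delta_cm_c^2|\hat\beta_{1,c}|^2,\qquad\delta_c=\exp\big(-(\log m_c)^{2/3}\big),$$
where $\hat\beta_{1,c}$ belongs to the outer ring. Keep the particles fixed and let $|\xi_c|$ be small. Moving a center with chart velocity $w$ changes $\beta_j$ at the rate $-\re(w/z_j)+O(\lambda|w|)$, and turning a mark shifts all $\alpha_j$ of its ring. So the derivative of the constrained or penalized coefficients with respect to the center and the marks is invertible. Therefore
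\begin{equation}\label{diffeo}
(y,\xi)\mapsto\big(x,(\hat\beta_{1,c})_{\text{fillers}}\big)\quad\text{is a local diffeomorphism.}
\end{equation}
Critical points of $\cE$ thus have $\hat\beta_{1,c}=0$ and give stationary points of $E$ with the same Morse index.

\section{Auxiliary estimates}
We first separate the interaction between containers from their internal energies. The measure
$$\nu_y=\mu_y+\sum_c\sigma|_{A_c}-\sigma,\qquad\mu_y=\sum_{\text{free}}\sigma|_{B(x_i,1)},$$
has zero mass and vanishes on every $D_c$.

Let $\bar\mu_c$ spread each ring of $c$ uniformly over its reference circle, and let $\omega_c=\bar\mu_c-\sigma|_{A_c}$. The potential of $\omega_c$ is constant on each component of $\Sp\setminus A_c$. On each component of $\Sp\setminus D_c$, let $\zeta_c$ be this potential minus the corresponding constant, and put $\zeta_c=0$ on $D_c$. By Gauss's law, $\zeta_c$ is nonnegative, vanishes outside $A_c$, and is comparable to $\operatorname{dist}(\cdot,\partial A_c)^2$ on $A_c\setminus D_c$.

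By (\ref{chart}), $g(x,x')$ minus its average over $B(x,1)\times B(x',1)$ equals a constant plus a function $v(x,x')\ge0$. This function vanishes for $|x-x'|\ge2$ and satisfies $\int v(x,\cdot)\,d\sigma\le Q$. We order the containers so that each comes after those inside it, and define
$$\Pi(y)=\sum_{i<j\text{ free}}v(x_i,x_j)+\sum_c\int\zeta_c\,d\Big(\mu_y+\sum_{c'<c}\sigma|_{A_{c'}}\Big)\ge0 .$$

For $\phi\in H$, let $h_c\phi$ be the harmonic function in $D_c$ with the boundary values of $\phi$. The Dirichlet principle gives
\begin{equation}\label{bessel}
\sum_c\|h_c\phi\|_{D_c}^2\le\|\phi\|^2 .
\end{equation}
Let $w_c$ be the counting measure of the displaced rings minus $\bar\mu_c$. Define $u_c\in H$ by $\langle u_c,\phi\rangle=\int h_c\phi\,dw_c$. Thus $u_c$ is the potential of $w_c$ outside $D_c$, extended harmonically to $D_c$. Finally let
\begin{align*}
V_c(\xi_c)={}&-\sum_{i<j}\log|z_i-z_j|-n_c\sum_j\log|z_j|\\
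&+\frac{N-1}2\sum_j\log(1+\lambda|z_j|^2)-\frac12\|u_c\|^2,
\end{align*}
where the sums run over the ring particles of $c$. For a filler we add its penalty to $V_c$.

\begin{lem}\label{split}
If $y$ is admissible and the rings of each $c$ lie in $D_c$, then, with a constant depending only on the pattern,
$$\cE(y,\xi)=\const+\Pi(y)+\frac12\Big\|\nu_y+\sum_cu_c\Big\|^2+\sum_cV_c(\xi_c).$$
\end{lem}
\begin{proof}
First replace the rings by $\bar\mu_c$. By Newton's theorem the energy is $\const+\sum v+\frac12\|\nu_y+\sum\omega_c\|^2$, and each $\|\omega_c\|$ is constant. On $B(p_c,b_c)$ we have
$$\nu_y+\sum_{c'>c}\omega_{c'}=\mu_y+\sum_{c'<c}\sigma|_{A_{c'}}-\sigma|_{B(p_c,a_c)} .$$
This measure vanishes on $D_c$ and has zero mass in $D_c^+\setminus D_c$. Its product with $\omega_c$ is therefore the integral of $\zeta_c$ in $\Pi$. So the energy equals $\const+\Pi+\frac12\|\nu_y\|^2$.

Now restore the rings. The charges acting on $w_c$, apart from the $w_{c'}$ and its own rings, form the measure $\nu_y+\sum_{c'\ne c}\omega_{c'}+\sigma|_{\Sp\setminus A_c}$. On $D_c$ its potential is that of $\nu_y$ plus $n_cg(\cdot,p_c)+(N-m_c)g(\cdot,-p_c)+\const$. By (\ref{chart}), the latter terms and the interactions among the ring particles give the three sums in $V_c$. The potentials of $\nu_y$ and $w_{c'}$ are harmonic in $D_c$, so the remaining terms are $\sum_c\langle\nu_y,u_c\rangle+\sum_{c'<c}\langle u_{c'},u_c\rangle$. Completing the square proves the formula.
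\end{proof}

The next lemma describes the response of one container to a harmonic field. We write $\hat f_\Gamma(k)$ for the Fourier coefficients of $f$ on a circle $\Gamma$, and $\hat f_c(k)$ if $\Gamma=\partial D_c^+$.

\begin{lem}\label{single}
The constants $\kappa,\kappa'$ can be chosen so that the following holds. Let $c$ be a member of mass $m$ of a cell of mass $n$, and let $R=R(n)$. For $h$ harmonic in $D_c$ with $\|h\|_{D_c}\le m^{0.9}$, the function $V_c+\int h\,dw_c$ has exactly one critical point $\xi_c(h)$ with $|\xi_c|<m^{-0.05}$. It is nondegenerate and has index $\iota_c$.

Up to a constant independent of $y$, the critical value extends to a $C^2$ function $\Phi_c$ of all harmonic $h$ of finite norm. This function depends continuously on the marks and satisfies $|\Phi_c(0)|+\|D\Phi_c(0)\|\le m^{o(1)}$. At every $h$,
$$-m^{o(1)}\|f\|_{D_c}^2\le D^2\Phi_c[f,f]\le\tfrac12\|f\|_{D_c}^2+J_c(f),$$
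where
$$J_c(f)=\begin{cases}
R^Q\sum_{\Gamma\subset\partial D_c}\sum_{1\le k\le R^2}|\hat f_\Gamma(k)|^2&\text{for a shell},\\
0&\text{for a capsule},\\
-|\hat f_c(1)|^2/(Q\delta_c)&\text{for a filler}.
\end{cases}$$
\end{lem}
\begin{proof}
\emph{Step 1: regularity.} On each ring, multiply the gradient with respect to $(\alpha_j,\beta_j)$ by $K/m^2$, and measure it by the sum of the moduli of its Fourier coefficients. We claim that this normalized gradient extends holomorphically to $|\xi_c|\le R^{-Q}$, $\|h\|_{D_c}\le m$, and is bounded there by $R^Q$.

The self-interaction of a ring contributes the real and imaginary parts of $\sum_{l\ne j}z_j/(z_j-z_l)$. After rotating and scaling, $z_j=F(s_j)$, where the $s_j$ are the $K$-th roots of unity and $F(s)=s+\sum F_ks^k$. The weighted Fourier norm is submultiplicative, so $\sum(1+|k|)|F_k|\le Q|\xi_c|$. The divided difference $\Delta(s,s')=(F(s)-F(s'))/(s-s')$ is then $1$ plus a Laurent polynomial whose coefficients have total modulus at most $Q|\xi_c|$. Hence $F(s)/(s\Delta)$ has a double Fourier series of norm at most $2$, depending holomorphically on the $F_k$. The sum in question is
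$$\sum_{s'\ne s}\frac s{s-s'}\,\frac{F(s)}{s\Delta(s,s')}.$$
Summation against $s/(s-s')$ sends $s^ps'^q$ to $s^{p+q}\sum_{\omega^K=1,\,\omega\ne1}\omega^q/(1-\omega)$, and the last sum has modulus at most $K/2$. This proves the claim for the self-interaction.

All other terms, apart from the quadratic penalty, are sums of smooth functions of one or two particles. In particular $\|u_c\|^2$ is the double integral against $w_c$ of $-\log|z-z'|$ minus the Dirichlet Green function of $D_c$. That kernel is harmonic in each variable and bounded by $Q\log R$ near the rings. These functions extend holomorphically in $(\log|z|,\arg z)$ to neighborhoods of width $1/(QR)$, which gives the claim.

At $\xi_c=0$ and $h=0$, the derivative in $\beta_j$ is $-\frac{K-1}2-n'+(1-\frac1N)(n'+\frac K2)=O(1)$ and the derivative in $\alpha_j$ is zero. This holds up to the errors of replacing sums over a polygon by integrals, which are exponentially small in $K/R$. So the normalized gradient is $O(1/m)$ there.

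\emph{Step 2: a model Hessian.} The second variation of the self-interaction of a ring is \cite{Hav}
$$\sum_{i<j}\frac{(\alpha_i-\alpha_j)^2-(\beta_i-\beta_j)^2}{4\sin^2((\theta_i-\theta_j)/2)}=\frac K2\sum_k|k|(K-|k|)\big(|\hat\alpha_k|^2-|\hat\beta_k|^2\big).$$
We simplify $m^{-2}D^2V_c(0)$ as follows. We set $\lambda$, $1/N$ and the margins $\ell$ to zero, and drop the exponentially small errors. For $|k|\le\sqrt m$ we replace $K-|k|$ by $K$. For $|k|>\sqrt m$ we keep only the self-interaction. The derivative of the normalized gradient changes by at most $m^{-\eta/2}$ in operator norm.

In this model $D_c$ has outer radius $1$ and inner radius $a=\sqrt{n_c/m}$. The modes decouple, and those with $|k|\le\sqrt m$ contribute $\cH_0+2\sum_{k\ge1}\cH_k$, apart from the penalty. For a ring of radius $r$ and for $k\ge1$, put
$$t=\frac Km,\quad\gamma=\frac{r^2}t,\quad X=t\sqrt{k/2}\,(\hat\beta_k-i\hat\alpha_k),\quad Y=-t\sqrt{k/2}\,(\hat\beta_k+i\hat\alpha_k).$$
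The self-interaction and the confining term $m|z|^2/2$ contribute
$$F_k(X,Y)=\re(X\bar Y)+\frac\gamma k|X-Y|^2$$
to $\cH_k$, and $2tr^2\hat\beta_0^2$ to $\cH_0$. The $k$-th mode of the linearized potential of the ring is $m\sqrt{2/k}$ times
$$\re(Xe^{ik\theta})(r/|z|)^k\ \text{ for }|z|>r,\qquad\re(Ye^{ik\theta})(|z|/r)^k\ \text{ for }|z|<r.$$
The zeroth mode is $0$ outside and $-K\hat\beta_0$ inside. These expressions determine the interaction of two rings and the term $\|u_c\|^2$.

By the \emph{response} we mean the form $-L_fB^{-1}L_f^*$, where $B$ is the Hessian of $V_c$ and $L_f$ is the differential of $\int f\,dw_c$. It is the second derivative of the critical value in the direction $f$.

\emph{Step 3: shells.} Here $a^2=1-t$ and $r^2=1-t/2$. With $p=r^k$ and $q=(a/r)^k$,
$$\cH_k=F_k(X,Y)-\frac{p^2|X|^2+q^2|Y|^2-2p^2q^2\re(X\bar Y)}{1-p^2q^2}.$$
Let $L_+=\log(1/r)$, $L_-=\log(r/a)$, $C_\pm=\coth(kL_\pm)$ and $\Sigma_k=C_++C_-$. Then $\Sigma_1=8\gamma$, and completing the square gives
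$$\cH_k=\frac1{2\Sigma_k}\Big|X+Y-\frac{C_+-C_-}2(X-Y)\Big|^2-\frac{k\Sigma_k-\Sigma_1}{8k}|X-Y|^2 .$$
The function $k\mapsto k\coth kL$ is convex and $2\coth2L-\coth L=\tanh L$. Hence $k\Sigma_k-\Sigma_1\ge(k-1)/(QR)$. Also $2\le\Sigma_k\le QR$.

So each mode with $|k|\ge2$ has one negative direction. The mode $k=1$ is positive because $\hat\beta_1=0$. Moreover
$$\cH_0=t\Big(2r^2-\frac t{\log(1/a)}\Big)\hat\beta_0^2\ge\frac{t^3}Q\hat\beta_0^2 .$$
The model has index $K-3$ and an inverse bounded by $R^Q$.

The response is nonpositive for $k=0,1$. On the $k$-th mode $f_k$ of $f$ it is at most $R^Qe^{-k/(QR)}\|f_k\|_{D_c}^2$, since the ring is at distance at least $1/(QR)$ from $\partial D_c$. For $k>R^2$ this is at most $0.45\|f_k\|_{D_c}^2$. For $k\le R^2$ we use $\|f_k\|_{D_c}^2\le R^Q\sum_\Gamma|\hat f_\Gamma(k)|^2$. The response is thus at most $0.45\|f\|_{D_c}^2+J_c(f)$.

\emph{Step 4: fillers and capsules.} For a filler, $r_1^2=1-t_1/2$, $r_2^2=t_2/2$ and $\gamma_2=1/2$. With $q=r_2/r_1$ and $Z=X_1+q^kX_2$,
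$$\cH_k=F_k(X_1,Y_1)+F_k(X_2,Y_2)+2q^k\re(Y_1\bar X_2)-r_1^{2k}|Z|^2,$$
and $\cH_0>0$. For $f=\re(Cz^k)$ we have $\|f\|_{D_c}^2=k|C|^2/2$ and $L_f=m\sqrt{2k}\,r_1^k\re(C\bar Z)$. If eliminating the other variables reduces $\cH_k$ to $e_k|Z|^2$, the response is therefore $-2r_1^{2k}e_k^{-1}\|f\|_{D_c}^2$.

Let $k\ge3$. As $\kappa\to0$, the forms $\cH_k$ converge uniformly in $k$ to the sum of two decoupled forms with $\gamma=r_1^2=1/2$. Their determinants are at most $\frac1{2k}-\frac14\le-\frac1{12}$, so each has one negative direction. The limiting response factor is
$$\frac{2^{1-k}}{k/2-1+2^{-k}}\le\frac25 .$$

For $k=2$ we use the independent variables $X_2+Y_2$, $T=X_1-Y_1$, $Y_1$ and $Z$. They give the exact identity
$$\cH_2=\frac14|X_2+Y_2|^2+\frac{\gamma_1}2\Big|T-\frac{Y_1}{\gamma_1}\Big|^2-\frac1{r_1^2}|Y_1-r_1^2Z|^2+(r_1^2-r_1^4)|Z|^2 .$$
There is one negative square, and $e_2>0$ makes the response negative. This is the purpose of the inner ring: without it the response factor would be $2$.

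For $k=1$, substitution shows that the translation $X_i=t_i/r_i$, $Y_i=0$ lies in the kernel of $\cH_1$. As $\kappa\to0$, the form tends to $\frac12(|Y_1|^2+|X_2|^2+|Y_2|^2)$, so its other three eigenvalues are positive for small $\kappa$. The translation has $\hat\beta_{1,c}\ne0$ and $Z\ne0$. With the penalty the form is thus at least $\delta_c/Q$. Testing with the translation shows that the response is at most $-|\hat f_c(1)|^2/(Q\delta_c)$.

We fix $\kappa$ so that these conclusions hold and the response factors for $k\ge3$ are at most $0.42$. The index is $(K_1-5)+(K_2-5)+2$.

For a capsule, let $\kappa'\to0$ with $\kappa$ fixed. The forms $\cH_k$ converge to those of a filler, uniformly in $k$. For $k=0$ the additional term is $-(t_1\hat\beta_0^{(1)}+t_2\hat\beta_0^{(2)})^2/\log(1/a)$. The form $\cH_1$ is positive definite under the constraint $\hat\beta_1=0$. The terms of $f$ that are singular at $z=0$ are orthogonal to the others, and their contribution to $L_f$ tends to zero relative to their norm. We fix $\kappa'$ so that the index is again $K_1+K_2-8$ and the response is at most $0.45\|f\|_{D_c}^2$.

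\emph{Step 5: conclusion.} In all cases the model is block diagonal with inverse bounded by $m^{o(1)}$. By Step 1, Cauchy's estimates and the contraction principle, $\xi_c(h)$ exists and is unique for $\|h\|_{D_c}\le2m^{0.9}$, with $|\xi_c(h)|\le m^{o(1)}(1+\|h\|_{D_c})/m$. The segment from the model Hessian to the true one consists of invertible symmetric forms, so the index is $\iota_c$.

The critical value has derivative $f\mapsto\int f\,dw_c$, which has norm $m^{o(1)}$ at $h=0$. Its value at $h=0$ is $V_c(0)+O(m^{o(1)})$, and $V_c(0)$ depends on the marks only by an exponentially small amount. Its second derivative at $0$ differs from the model response by at most $m^{-\eta/3}$, and its third derivative is at most $m^{o(1)-1}$. We define $\Phi_c$ by multiplying its Taylor remainder of order three by a smooth cutoff between $\|h\|_{D_c}=m^{0.9}$ and $2m^{0.9}$. Then $D^2\Phi_c$ stays within $m^{-0.09}$ of its value at $0$, which completes the proof.
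\end{proof}

We now introduce the dual functional
$$\cL(y,\phi)=\Pi(y)+\langle\nu_y,\phi\rangle-\frac12\|\phi\|^2+\sum_c\Phi_c(h_c\phi),\qquad\phi\in H.$$
The terms $J_c$ of the shells are large and positive. The next lemma shows that the fillers compensate for them in every admissible placement.

\begin{lem}\label{concave}
For every admissible $y$, we have $D_\phi^2\cL[f,f]\le-\frac14\|f\|^2$ at every $\phi$.
\end{lem}
\begin{proof}
Let $P$ be a cell other than the root, with mass $n$. Put $R=R(n)$ and $s=\exp(-\sqrt{\log n})$. Let $U_P$ be the cap $D^+$ of its container, and let $d_P=\sum|\hat f_c(1)|^2$ over the fillers that are members of $P$. We claim that
\begin{equation}\label{leak}
\sum_\Gamma\sum_{1\le k\le4R^2}|\hat f_\Gamma(k)|^2\le\frac{R^Q}{\sqrt{\log n}}\|f\|_{U_P}^2+s^{-Q}d_P,
\end{equation}
where $\Gamma$ runs over $\partial\Omega_P$ and the circles $\partial D_c^+$ of the member shells.

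We use two facts. First, the caps $D_c^+$ of the members are disjoint, so for any admissible $y$ they cover $\Omega_P$ up to a mass $Qn^{1-2\eta}$. Second, let a tangent field $\mathbf X$ be bounded by $M$ and have Lipschitz constant at most $M/L$, where $L\le\sqrt N$. On $D_c^+$ it differs by at most $QMb_c/L$ from the gradient of a linear function of the chart coordinate. Green's formula therefore gives
\begin{equation}\label{star}
\Big|\int_{D_c^+}\mathbf X\cdot\nabla f\Big|\le QMb_c\Big(|\hat f_c(1)|+\frac{b_c}L\|f\|_{D_c^+}\Big).
\end{equation}

Let $c$ be a member shell and put $e=\|f\|_{B(p_c,2b_c)}$. Normalize its chart so that $\partial D_c^+$ is the unit circle, and consider the collar $1<|z|<1+s$. The collar meets the caps $D^+$ of at most $R^Q$ other shells, and possibly $\Sp\setminus\Omega_P$. Each of these sets is bounded by a circle and is disjoint from the unit disc, and $\Omega_P$ is much larger than $D_c^+$. Hence each meets the collar within an angular interval of length $Q\sqrt s$.

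Choose $\chi(\theta)$ vanishing on these intervals and interpolating logarithmically to $1$ at distance $s^{1/4}$ from their centers. As the trace of the usual planar logarithmic cutoffs, it satisfies
$$\|1-\chi\|_{H^{1/2}}^2\le R^Q/\log(1/s),\qquad|\chi'|\le1/s .$$
Let $\varpi$ be a smooth probability density on $(1,1+s)$, obtained by rescaling a fixed one. Up to an error $Qk\sqrt s\,e$, the number $-2\pi ik\hat f_c(k)$ equals
$$\iint\varpi f\,\partial_\theta\big((1-\chi)e^{-ik\theta}\big)\,d\theta\,d|z|-\iint\varpi\chi e^{-ik\theta}\partial_\theta f\,d\theta\,d|z| .$$
By the trace inequality, the first integral is at most $R^Q(\log(1/s))^{-1/2}e$. The second is $\int\mathbf X\cdot\nabla f$ for a field with $M=Q/(sb_c)$ and $L=sb_c$. This field is supported in $\Omega_P$ and vanishes on the caps $D^+$ of all member shells.

We apply (\ref{star}) to the fillers that meet the collar, whose radii are at most $n^{1/2-\eta}$, and the Cauchy--Schwarz inequality to the uncovered set. Since $b_c^2\ge n^{1-\eta}R^{-Q}$, the second integral is at most
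$$Qs^{-1}\Big(\sum|\hat f_{c'}(1)|^2\Big)^{1/2}+R^Qs^{-2}n^{-\eta/2}e,$$
where the sum runs over those fillers. The caps $B(p_c,2b_c)$ lie in $U_P$ and overlap at most $R^Q$ times. Squaring and summing proves (\ref{leak}) for the member shells.

For $\Gamma=\partial\Omega_P$, normalized to the unit circle, we have $2\pi k\hat f_\Gamma(k)=\int_{\Omega_P}\nabla\bar z^k\cdot\nabla f$. We apply (\ref{star}) to $\mathbf X=\nabla\bar z^k/k$ on all members, with $M=Q/\sqrt n$ and $L=\sqrt n/R^2$. This gives
$$|\hat f_\Gamma(k)|\le Q\Big(\sum_{\text{members}}|\hat f_c(1)|^2\Big)^{1/2}+QR^2n^{-\eta/2}\|f\|_{U_P}.$$
The shells in this sum have just been estimated, so (\ref{leak}) follows.

No shell is a member of the root, and $R$ changes by less than a factor $2$ from a cell to the cell of a member. Thus (\ref{leak}) controls both boundary circles of every shell. Since $R^Qs^{-Q}\le1/(Q\delta_c)$, the terms $d_P$ are absorbed by the $J_c$ of the fillers, and
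$$\sum_cJ_c(h_cf)\le\sum_P\frac{R(n_P)^Q}{\sqrt{\log n_P}}\|f\|_{U_P}^2 .$$
The caps $U_P$ are nested or disjoint. Along a nested chain, $\log n_P$ grows at least by the factor $1/(1-\eta)$ at each step. For $n_0$ large the right-hand side is therefore at most $\frac14\|f\|^2$. Lemma \ref{single} and (\ref{bessel}) complete the proof.
\end{proof}

\section{Construction and counting of saddle points}
Fix a pattern. By Lemma \ref{concave}, $G(y)=\max_\phi\cL(y,\phi)$ is attained at a unique $\phi_y$ whenever $\Pi(y)<\infty$, and for every $\phi$
\begin{equation}\label{two}
\cL(y,\phi)+\tfrac18\|\phi-\phi_y\|^2\le G(y)\le\cL(y,\phi)+2\|D_\phi\cL(y,\phi)\|^2 .
\end{equation}
The function $G$ is a supremum over smooth $\phi$ of lower semicontinuous functions, so it attains its minimum over the admissible placements. We show that neither the cutoffs in $\Phi_c$ nor the constraints (i) and (ii) are active at a minimizer.

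\subsection{Quantification of the minimizers}
For a cell $P$, let $\Pi_P$ be the part of $\Pi$ located in $\Omega_P$. The rest of $\Pi$ does not depend on the placement inside $P$.

\begin{thm}\label{local}
If $y$ minimizes $G$, then every cell $P$ of mass $n$ satisfies
$$\|\phi_y\|_{B_P}^2+\Pi_P(y)\le n^{1.1}.$$
\end{thm}
\begin{proof}
We argue by induction from the root inward. Write $c\subset P$ for the containers inside $P$ at any depth, and let $\nu^{\rm in}=\nu_y|_{\Omega_P}$, which has zero mass. Then
$$\cL(y,\phi)=\cL^{\rm out}(\phi)+\langle\nu^{\rm in},\phi\rangle+\sum_{c\subset P}\Phi_c(h_c\phi)+\Pi_P(y),$$
where $\cL^{\rm out}$ does not depend on the placement inside $P$. A container has more than $m_c^{o(1)}$ ring particles, so
\begin{equation}\label{zero}
\sum_{c\subset P}\big(|\Phi_c(0)|+\|D\Phi_c(0)\|^2\big)\le n .
\end{equation}
Let $H_P$ consist of the functions that are constant on $B_P$, normalized to vanish there. On $H_P$, the functionals $\cL^{\rm out}$ and $\cL(y,\cdot)$ differ by an affine function. Hence $\cL^{\rm out}$ has a unique maximizer $\phi^\circ$ on $H_P$. For the root we have $\phi^\circ=0$; in that case we put $\tau=\phi^\sharp=0$ below and skip Step 1.

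\emph{Step 1: regularity of $\phi^\circ$.} The induction hypothesis gives $\|\phi_y\|_{\Omega_P}^2\le n^{1.1/0.985}\le n^{1.12}$. Let $B'$ be the cap concentric with $B_P$ of radius $\sqrt n+\ell/2$. It carries $\nu^{\rm in}$. Let $\chi$ be a cutoff supported in $\Omega_P$, with $\chi=1$ on $B'$ and $|\nabla\chi|\le Q/\ell$.

Put $\tilde\phi=\phi_y-\chi(\phi_y-\bar\phi)\in H_P$, where $\bar\phi$ is the mean of $\phi_y$ over $\Omega_P$. The Poincar\'e inequality gives $\|\tilde\phi-\phi_y\|^2\le Qn^{1.14}$. This change affects only the $\Phi_c$ with $c\subset P$. Since $D_\phi\cL(y,\phi_y)=0$, Lemma \ref{single} yields $\cL(y,\tilde\phi)\ge G(y)-n^{1.15}$.

For $f\in H_P$, the function $\chi f$ vanishes on every $D_c$ and satisfies $\|\chi f\|\le Q\|f\|$. Testing the equation $D_\phi\cL(y,\phi_y)=0$ with it gives
$$|\langle\nu^{\rm in},f\rangle|=|\langle\phi_y,\chi f\rangle|\le Qn^{0.56}\|f\| .$$
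Using $\cL^{\rm out}(\phi^\circ)\ge\cL^{\rm out}(\tilde\phi)$ and (\ref{two}), we get
$$\tfrac18\|\phi^\circ-\phi_y\|^2\le n^{1.15}+Qn^{0.56}\|\phi^\circ-\tilde\phi\|,$$
and hence $\|\phi^\circ\|_{\Omega_P}^2\le Qn^{1.15}$.

The function $\phi^\circ$ is harmonic in $\Omega_P\setminus\overline{B_P}$ and vanishes on $B_P$. By reflection and interior estimates,
\begin{equation}\label{grad}
|\nabla\phi^\circ|\le Qn^{0.575}/\ell\le n^{0.09}\quad\text{on }B' .
\end{equation}
For any $f\in H$ we have $(1-\chi)f\in H_P$. Therefore $D\cL^{\rm out}(\phi^\circ)f=-\langle\phi^\circ,\chi f\rangle=-\int f\,d\tau$, where $\tau$ is a measure of zero mass on $\partial B_P$ with density at most $n^{0.09}$.

\emph{Step 2: a lower bound.} Let $\zeta$ belong to the container of $P$. Put $\phi^\sharp=\max\{\phi^\circ,-\zeta/2\}$ on $B'$ and $\phi^\sharp=\phi^\circ$ elsewhere. By (\ref{grad}) and the quadratic growth of $\zeta$, the two functions differ only within distance $Qn^{0.09}$ of $\partial B_P$. Their difference lies in $H_P$, so
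$$\cL^{\rm out}(\phi^\circ)-\cL^{\rm out}(\phi^\sharp)=\tfrac12\|\phi^\sharp-\phi^\circ\|^2\le Qn^{0.77}.$$
Outside $B_P$ the measure $\nu^{\rm in}$ is nonnegative, so $\langle\nu^{\rm in},\phi^\sharp\rangle\ge-\frac12\Pi_P(y)$. By (\ref{two}) and (\ref{zero}),
\begin{equation}\label{lower}
G(y)\ge\cL^{\rm out}(\phi^\circ)+\tfrac18\|\phi_y-\phi^\sharp\|^2+\tfrac12\Pi_P(y)-Qn .
\end{equation}

\emph{Step 3: a competitor.} We construct an admissible $y'$ that agrees with $y$ outside $P$. In $P$ and in all cells inside it, we place the members as the disjoint caps that define the pattern. Let $\tilde\tau$ be $\tau$ spread radially over the layer of width $n^{0.1}$ inside $\partial B_P$. This layer meets no member. The density of $\tilde\tau$ is at most $1/2$ in modulus, and $\|\tilde\tau-\tau\|^2\le Qn^{0.78}$.

We draw the free particles of each cell independently from the normalized restriction of $\sigma$ to its uncovered part, adding $\tilde\tau$ before normalizing in the case of $P$. The total intensity is at most $\frac32\sigma$. Averaging it over unit caps changes it by a measure of squared norm at most $Qn$. Each particle contributes a variance of at most $Q\log n$ in $H$. The sets $A_c$ with $c\subset P$ are disjoint and lie in $B_P$, so the expectation of $\Pi_P$ is at most $Qn$. Hence some outcome satisfies
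$$\|\nu'^{\,\rm in}-\tau\|^2+\Pi_P(y')\le Qn\log n .$$

The support of $\nu'^{\,\rm in}$ is within distance $1$ of $B_P$, so (\ref{grad}) gives $\langle\nu'^{\,\rm in},\phi^\circ\rangle\le Qn^{1.09}$. Moreover
$$D_\phi\cL(y',\phi^\circ)=\nu'^{\,\rm in}-\tau+\sum_{c\subset P}D\Phi_c(0)\circ h_c$$
has squared norm at most $Qn\log n$, by (\ref{bessel}) and (\ref{zero}). Thus (\ref{two}) gives
$$G(y)\le G(y')\le\cL^{\rm out}(\phi^\circ)+Qn^{1.09}.$$
We compare this with (\ref{lower}) and recall that $\phi^\sharp=0$ on $B_P$. This closes the induction.
\end{proof}

\begin{lem}\label{interior}
At a minimizer $y$ of $G$, none of the constraints {\rm(i)} and {\rm(ii)} is active.
\end{lem}
\begin{proof}
Consider a cell $P$ of mass $n$. Suppose that two caps in (i) touch, or that one touches $\partial B_P$. Then there are $c'<c$ and a cap of radius $\ell/10$ in $A_{c'}$ on which $\zeta_c\ge\ell^2/Q$. This gives $\Pi_P\ge\ell^4/Q>n^{1.1}$, contrary to Theorem \ref{local}.

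Suppose that (ii) is active for a free particle. This particle contributes at least $\ell^2/Q=n^{0.98}/Q$ to $\Pi$. The points of $B_P$ at distance more than $1$ from $\partial B_P$ and from the caps $B(p_c,b_c)$ of the members have mass at least $n^{0.99}-Qn^{0.505}$. By averaging, one of them has $\sum_jv(\cdot,x_j)\le Qn^{0.01}$. We move the particle there and call the result $y'$.

The measure $\nu_{y'}-\nu_y=D_\phi\cL(y',\phi_y)$ is supported in $\Omega_P$ and has squared norm at most $Q\log n$. Its product with $\phi_y$ is at most $Q\sqrt{\log n}\,\|\phi_y\|_{\Omega_P}\le n^{0.57}$. By (\ref{two}),
$$G(y')-G(y)\le-n^{0.98}/Q+Qn^{0.57}<0,$$
a contradiction.
\end{proof}

\subsection{Saddle points with a prescribed pattern}
\begin{thm}\label{realize}
For every pattern there is a nonempty compact union $\mathcal X$ of connected components of the stationary set of $E$, all of whose points have Morse index $\sum_c\iota_c$. Configurations from different patterns are not related by $O(3)$ and permutations.
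\end{thm}
\begin{proof}
Let $y$ minimize $G$. Theorem \ref{local} gives $\|h_c\phi_y\|_{D_c}\le m_c^{0.6}$ for all $c$. So $\xi_c=\xi_c(h_c\phi_y)$ is defined and the cutoffs are inactive. Let $\mathcal X$ be the set of configurations $x(y,\xi)$ obtained from all minimizers.

\emph{Stationarity and index.} The equation $D_\phi\cL=0$ reads $\phi_y=\nu_y+\sum u_c$. By Lemma \ref{split}, $D_\xi\cE(y,\xi)=0$ and $\cE(y,\xi)=G(y)+\const$.

Let $B$ be the direct sum of the Hessians of $V_c+\int h_c\phi_y\,dw_c$, and let $U$ be the differential of $\sum u_c$. Then
$$D_\xi^2\cE=B+U^*U,\qquad D_\phi^2\cL=-I-UB^{-1}U^* .$$
By Lemma \ref{concave}, $I+tUB^{-1}U^*$ is positive definite for $0\le t\le1$. If $(B+tU^*U)\dot\xi=0$, this operator annihilates $U\dot\xi$, so $U\dot\xi=0$ and then $\dot\xi=0$. Hence $D_\xi^2\cE$ is nondegenerate and has the index of $B$, which is $\sum\iota_c$.

By Lemma \ref{interior}, all $y'$ near $y$ are admissible. The implicit function theorem gives a smooth branch $\xi(y')$ of critical points of $\cE(y',\cdot)$. By continuity and the uniqueness in Lemma \ref{single}, the corresponding $\nu_{y'}+\sum u_c$ is critical for $\cL(y',\cdot)$, and so equals $\phi_{y'}$. Thus $G(y')=\cE(y',\xi(y'))-\const$ near $y$.

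Since $y$ is an interior minimizer, $(y,\xi)$ is critical for $\cE$. The Schur complement of $D_\xi^2\cE$ is $D^2G(y)\ge0$, so the index of $\cE$ is $\sum\iota_c$. By (\ref{diffeo}), $x(y,\xi)$ is a stationary point of $E$ with this index.

\emph{Components.} The minimizers form a compact set, on which $x(y,\xi(y))$ is continuous. So $\mathcal X$ is compact. A stationary point close to a point of $\mathcal X$ has the same energy. By (\ref{diffeo}) it has the form $x(y',\xi(y'))$ with zero penalty. Then $G(y')=G(y)$, so it lies in $\mathcal X$. Hence $\mathcal X$ is also open in the stationary set.

\emph{Recovery of the pattern.} Let $y'$ be obtained by moving two free particles slightly. By (\ref{two}) and Lemma \ref{split},
$$0\le G(y')-G(y)\le\cE(y',\xi)-\cE(y,\xi)+\tfrac32\|\nu_{y'}-\nu_y\|^2 .$$
The last term is at most $Q$ times the squared displacement. So the Hessian of $E$ in these two particles is bounded below by $-Q$. Suppose they are within distance $1$, and use the chart of scale $1$ at one of them. By (\ref{psh}), this Hessian is also bounded above by $Q$. Its mixed term has modulus comparable to $|z_i-z_j|^{-2}$. Hence free particles are separated by an absolute constant $d_0\in(0,1)$.

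Consecutive particles of a ring are at distance at most $QR/\sqrt{m_c}<d_0$. Each ring is at distance more than $1$ from all other particles. So the rings are exactly the nontrivial components of the graph that joins particles at distance less than $d_0$. Their sizes, and the nesting of their spherical convex hulls, are invariant under $O(3)$ and permutations.

These data determine the pattern from the root inward. Indeed, an outermost ring in a cell belongs to a filler exactly when it surrounds a single ring. Otherwise it belongs to a capsule if the cell is the root, and to a shell if not.
\end{proof}

\subsection{Lower bound for a prescribed index}
\begin{thm}\label{main}
There are absolute constants $c_0,\varepsilon>0$ and $N_0$ such that the logarithmic energy {\rm(\ref{energy})} satisfies
$$\mathcal N(N,k)\ge\exp\big(c_0\min\{k,N-k\}\big)$$
for all $N\ge N_0$ and all integers $k$ with $N^{1-\varepsilon}\le k\le N-N^{1-\varepsilon}$.
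\end{thm}
\begin{proof}
By Theorem \ref{realize}, it suffices to find this many patterns with $\sum\iota_c=k$.

Consider a cell of mass $n$ other than the root. Let $T(n)$ be the number of its patterns and $w(n)$ the number of its leaves. These patterns differ only in the choices of $K_2$ in the fillers, which do not affect (\ref{iota}). We claim that
\begin{equation}\label{count}
T(n)\ge n\,2^{w(n)},\qquad w(n)\ge\frac n{2n_0}.
\end{equation}
In a leaf, varying two fillers gives $T(n)\ge\frac12(\kappa n^{0.99}-1)^2\ge2n$. Any other cell has $M$ member shells, with $2\le M\le n^{0.01}$. By induction,
$$T(n)\ge\frac1{M!}\prod_{\text{shells}}T(n_c)\ge\big(n^{0.985}/M\big)^M2^{w(n)}\ge n\,2^{w(n)} .$$
The cells of these shells carry at least the fraction $1-3/R(n)$ of the mass. Along a chain of nested cells, $\log\log n$ changes by at least $\eta$ at each step. For $n_0$ large,
$$\sum_{j\ge0}\frac3{(\log\log n_0+j\eta)^2}\le\frac12 .$$
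So the leaves carry at least half of the mass. Each has mass less than $n_0$, which proves (\ref{count}).

Now put $\varepsilon=\eta/2$ and $k_*=\min\{k,N-k\}\ge N^{1-\eta/2}$. The standard packing for the mass $N$ has at most $N^{0.005}$ caps, with masses in $[N^{0.995},N^{1-\eta}]$. We select caps of total mass between $k_*/4$ and $k_*/2$ and make them capsules. Together with their contents they contribute a fixed number $I\in[0,k_*/2]$ to the index. The remaining caps satisfy
$$\sum(m-8)\ge N-\frac{k_*}2-3N^{1-2\eta}-8N^{0.005}\ge k-I .$$

Take a minimal subfamily with $\sum(m-8)\ge k-I$. It has at least two caps, because $k-I\ge k_*/2$, and its excess over $k-I$ is smaller than each of its masses. We remove the excess by shrinking two of the caps, sharing it as evenly as possible. Their masses stay above $N^{0.99}$. We make the caps of this subfamily fillers and leave all other particles of the root free.

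Every resulting pattern has $\sum\iota_c=k$. By (\ref{count}), their number is at least
$$\prod_{\text{capsules}}\frac{T(n_c)}{N^{0.005}}\ge2^{\sum w(n_c)}\ge2^{\kappa'k_*/(16n_0)},$$
which completes the proof.
\end{proof}

\section{Concluding remarks}
For the logarithmic Thomson problem, the solution landscape has no layer above $N-3$, and every layer $k=\lfloor\alpha N\rfloor$ with fixed $0<\alpha<1$ is exponentially large modulo symmetries. A complete construction of this landscape therefore takes at least exponentially many searches, however accurate the discretization of the saddle dynamics is. The constant $N_0$ from the proof is far beyond the computable range, so we report no numerical experiments.

Several questions remain. The saddle points have a known index, but we do not prove that their only zero modes are the rotations. The indices below $N^{1-\varepsilon}$, including local minima and transition states, are not covered, and neither are those above $N-N^{1-\varepsilon}$. We also give no matching upper bound for $\mathcal N(N,k)$. Finally, for the Coulomb kernel $|x-x'|^{-1}$ a neutral ring does act on its surroundings, so an extension to that case needs a substitute for Lemma \ref{split}.

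\end{document}
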